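# Proportionally Fair Clustering Without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of $n$ points is proportionally fair if no group of $n/k$ points can name a location that each of them prefers to every open center. Existing guarantees fix the distance function in advance, although data in $\mathbb R^t$ rarely come with a distinguished norm, or even with comparable units. We ask whether one clustering can be fair for many norms at once when centers may be placed anywhere.

For $L^1$, $L^2$ and $L^\infty$ together, we show that the optimal approximation ratio with $k\ge7$ centers is $\Theta(t^{1/8})$, whereas any two metrics admit a constant ratio. In the plane, we efficiently find $k$ centers that are $13$-proportionally fair for every $L^p$ norm under every rescaling of the axes. In three dimensions, no finite ratio is possible for all rescalings.

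We then determine how many centers restore fairness in the worst case. For every fixed dimension $t\ge3$ and fixed ratio $\rho\ge1$, fairness under all rescalings takes $\Theta(k\log\log k)$ centers. For fixed $\rho\ge4$ and $k\ge t$, fairness for all unweighted $L^p$ norms takes $\Theta(k\log\log t)$ centers.

## 1 Introduction

Centroid clustering represents $n$ data points by $k$ centers. When the points are people, one would like every group of $n/k$ of them to be served about as well as it could serve itself with one center. Chen et al. [7] formalized this as *proportional fairness* and gave a $(1+\sqrt2)$-approximation in every metric space. Micha and Shah [13] let the centers lie anywhere in $\mathbb R^t$ and studied the $L^1$, $L^2$ and $L^\infty$ distances one at a time. Recently, Cookson, Deltl and Oh [8] showed that ratio $2$ is achievable in every metric space in which the data points are feasible centers.

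Each of these guarantees concerns one metric, chosen by the analyst. But suppose the features are age and income. Someone must decide how many dollars equal a year, and whether the two differences are combined by $L^1$, $L^2$ or $L^\infty$. A group that disputes this decision is promised nothing.

For example, place $k^2$ people on a $k\times k$ grid. If horizontal differences hardly matter, each row is a tight group that deserves a center, and opening the $k$ points of the first column serves them all. If instead vertical differences hardly matter, every other column can improve on this clustering by an arbitrarily large factor. The diagonal, however, serves every row and every column.

Sometimes the decision can be avoided altogether. The tree algorithm of Micha and Shah never looks at edge lengths, so it is fair for all of them. We ask how much of this independence survives in $\mathbb R^t$: *can one clustering be proportionally fair whichever norm, and whichever units, turn out to be the right ones?*

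### 1.1 Our Contribution

In Section 3, we consider the three norms of [13] together. With $k$ centers, single-metric results and norm comparison give ratio $O(\sqrt t)$. We achieve $4t^{1/8}+4$ and show that the exponent is optimal for $k\ge7$. Our centers combine coordinates of different data points, which uses the freedom to place them anywhere. We also show that in $\mathbb R^3$, $k\ge7$ centers cannot guarantee any finite ratio under all rescalings.

In Section 4, we show that the plane behaves differently. One can find in polynomial time $k$ centers that are $13$-proportionally fair for all *monotone* norms, a class containing every rescaled $L^p$ norm. With $O(k/\epsilon^2)$ centers, the ratio drops to $1+\epsilon$.

In Section 5, we open more centers while keeping the group size at $n/k$. In fixed dimension, $O(k\log\log k)$ centers give exact fairness for all monotone norms. In any dimension $t\ge3$, $k\ln\ln t+O(k)$ centers give ratio $4$ for all $L^p$ norms.

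In Section 6, a single construction shows that both bounds are tight up to constant factors, the first for $t\ge3$ and the second for $k\ge t$. The lower bounds hold for every fixed ratio, however large.

We know of no earlier work on this question. Cookson, Shah and Yu [9] use two metrics, but combine them into one loss. The closest techniques come from piercing axis-parallel boxes. Aronov et al. [2] and Ezra [12] construct small $\epsilon$-nets for boxes, and Pach and Tardos [14] prove a matching planar lower bound when the net must consist of data points. Tomon [16] separates the piercing and packing numbers of boxes in $\mathbb R^3$, and recent preprints [15, 17] improve the planar piercing bounds.

Our problem differs in both directions. Sections 3 and 4 cannot afford to lose a constant factor in the number of centers. Section 6 must defeat arbitrarily placed centers that only come *near* each box, in the $L^p$ case using just a one-parameter family of norms.

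## 2 Preliminaries

Let $\mathcal N$ be a set of $n$ agents located in a metric space $(\mathcal X,d)$, where several agents may share a location. Every point of $\mathcal X$ is a feasible center. Fix $k\in\mathbb N$, let $q=\lceil n/k\rceil$, and write $d(i,X)=\min_{x\in X}d(i,x)$. A *$k$-clustering* is a set of at most $k$ centers.

▶ **Definition 1.** *Let $\rho\ge1$. A finite set $X\subseteq\mathcal X$ is $\rho$-proportionally fair ($\rho$-fair, for short) for $d$ if there are no $S\subseteq\mathcal N$ with $|S|\ge q$ and $y\in\mathcal X$ such that $\rho\cdot d(i,y)<d(i,X)$ for all $i\in S$. Such a pair $(S,y)$ is called blocking. The set $X$ is $\rho$-fair for a family of metrics if it is $\rho$-fair for each member.*

The quota $q$ is determined by $k$ even when $|X|>k$.

A norm on $\mathbb R^t$ is *monotone* if $\|u\|\le\|v\|$ whenever $|u_c|\le|v_c|$ for every coordinate $c$. Examples are the *weighted $L^p$ norms* $\|(w_1v_1,\dots,w_tv_t)\|_p$, with $p\in[1,\infty]$ and positive weights $w_c$.

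If two norms satisfy $\|v\|\le\|v\|'\le\kappa\|v\|$ for all $v$, then a set that is $\rho$-fair for either is $\kappa\rho$-fair for the other. For $L^p$ and $L^{p'}$, this holds with $\kappa=t^{|1/p-1/p'|}$.

The *greedy family* $\mathcal T_d$ is built by repeatedly removing a set of $q$ remaining agents of minimum diameter, until fewer than $q$ agents remain. It consists of at most $k$ disjoint sets. The next lemma is the argument of Aziz et al. [3] with an added parameter $\lambda$; see also [11].

▶ **Lemma 2.** *Let $\lambda\ge1$. Suppose that for each $T\in\mathcal T_d$, some $x\in X$ satisfies $d(i,x)\le\lambda\operatorname{diam}(T)$ for all $i\in T$. Then $X$ is $(2\lambda+2)$-fair for $d$. If $\lambda=1$, it is $\frac{3+\sqrt{17}}2$-fair.*

**Proof.** Let $(S,y)$ be blocking for ratio $\rho$, and let $j\in S$ be farthest from $y$, at distance $R$. Some greedy set meets $S$; let $T$ be the first. All of $S$ was available when $T$ was chosen, so $\operatorname{diam}(T)\le2R$.

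Take $i\in S\cap T$ and the center $x$ promised for $T$. Then $\rho\,d(i,y)<d(i,x)\le2\lambda R$, so $R>0$ and
$$\rho R<d(j,x)\le R+d(y,i)+d(i,x)<(1+2\lambda/\rho+2\lambda)R.$$
Both stated values of $\rho$ violate this inequality. ◀

## 3 Two and Three Norms

We begin by arranging the greedy sets of several metrics into $k$ sequences, each of which will receive one center.

▶ **Lemma 3.** *Let $\mathcal A_1,\dots,\mathcal A_r$ each be a family of pairwise disjoint sets of $q$ agents, where sets in different families are regarded as different. All these sets can be partitioned into at most $k$ sequences such that, in each sequence, the family indices strictly increase and consecutive sets intersect.*

**Proof.** Let $V$ be the total number of sets, and form a bipartite graph with a left and a right copy of each. Every agent lists the sets containing her in order of index. For each consecutive pair $T,T'$ on her list, she adds weight $1/q$ to the edge from the left copy of $T$ to the right copy of $T'$.

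This is a fractional matching of weight at least $(qV-n)/q\ge V-k$. Hence there is an integral matching with at least $V-k$ edges. These edges link the $V$ sets into at most $k$ sequences. ◀

With two families, the sets in each sequence have a common agent. Opening these agents and applying Lemma 2 gives the following.

▶ **Corollary 4.** *For any two metrics on $\mathcal X$, some $k$-clustering is $\frac{3+\sqrt{17}}2$-fair for both.*

With three families, the first and last sets of a sequence can be disjoint. We bridge them by splitting a vector into its large and small coordinates, a standard device in interpolation theory.

▶ **Theorem 5.** *Every instance in $\mathbb R^t$ has a $k$-clustering that is $(4t^{1/8}+4)$-fair for $L^1$, $L^2$ and $L^\infty$ simultaneously.*

**Proof.** Let $\tau=t^{1/8}$, and write $\mathcal T_p$ and $\operatorname{diam}_p$ for the greedy family and the diameter under $L^p$. Call $T\in\mathcal T_2$ *redundant* if it meets some $T'\in\mathcal T_\infty\cup\mathcal T_1$ with $\operatorname{diam}_2(T')\le\tau\operatorname{diam}_2(T)$. Apply Lemma 3 to $\mathcal T_\infty$, the non-redundant sets of $\mathcal T_2$, and $\mathcal T_1$, in this order.

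For each sequence, we find a point $x$ such that every set $T$ of the sequence, taken from $\mathcal T_p$, satisfies
$$\|i-x\|_p\le(\tau+1)\operatorname{diam}_p(T)\quad\text{and}\quad\|i-x\|_2\le2\operatorname{diam}_2(T)\qquad\text{for all }i\in T.\tag{1}$$
If the sequence has at most two sets, a common agent will do.

Otherwise, call it $T_\infty,T_2,T_1$. Choose $i\in T_\infty\cap T_2$ and $j\in T_2\cap T_1$, and let $\delta=\operatorname{diam}_2(T_2)$. If $\delta=0$, take $x=i$, so assume $\delta>0$. As $T_2$ is not redundant, both of its neighbors have $L^2$ diameter greater than $\tau\delta$. Since $\sqrt t=\tau^4$, this gives
$$\operatorname{diam}_\infty(T_\infty)>\delta/\tau^3,\qquad\operatorname{diam}_1(T_1)>\tau\delta.$$

Write $j-i=u+v$, where $u$ retains the coordinates of absolute value at most $\delta/\tau^2$ and $v$ retains the others. Let $x=i+u=j-v$. Then
$$\|x-i\|_\infty\le\delta/\tau^2<\tau\operatorname{diam}_\infty(T_\infty),$$
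$$\|x-j\|_1\le\frac{\tau^2}{\delta}\|v\|_2^2\le\tau^2\delta<\tau\operatorname{diam}_1(T_1).$$
Moreover, $\|x-i\|_2$ and $\|x-j\|_2$ are at most $\delta$, which is at most the $L^2$ diameter of each of the three sets. The triangle inequality now gives (1).

Open these at most $k$ points. If $T$ is redundant because of $T'$, then by (1), the center for $T'$ is within $L^2$ distance
$$2\operatorname{diam}_2(T')+\operatorname{diam}_2(T)\le(2\tau+1)\operatorname{diam}_2(T)$$
of every member of $T$. Thus Lemma 2 applies to all three norms with $\lambda=2\tau+1$. ◀

For the lower bound, we observe that changing $p$ in high dimension can imitate changing units in $\mathbb R^3$.

▶ **Lemma 6.** *Let $t_1,t_2,t_3$ be positive integers with sum at most $t$, and let $\gamma_1,\gamma_2,\gamma_3>0$. Let $\Phi:\mathbb R^3\to\mathbb R^t$ send $v$ to the vector that repeats $\gamma_cv_c$ exactly $t_c$ times for each $c$, padded with zeros. For every finite $X\subset\mathbb R^t$, there is $X'\subset\mathbb R^3$ with $|X'|\le|X|$ such that the following holds for all $p$. If $X$ is $\rho$-fair for $L^p$ on $\Phi(\mathcal N)$, then $X'$ is $\rho$-fair on $\mathcal N$ for the weighted $L^p$ norm with weights $\gamma_ct_c^{1/p}$.*

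**Proof.** The stated weighted norm of $v$ equals $\|\Phi(v)\|_p$. Let $\pi$ average the coordinates within each of the three blocks and set the rest to zero. This is a linear projection onto the image of $\Phi$, and by convexity it increases no $L^p$ norm. So replacing $X$ by $\pi(X)$ increases no agent's cost. Take $X'=\Phi^{-1}(\pi(X))$. ◀

▶ **Theorem 7.** *Let $k\ge7$.*

1. *There is an instance in $\mathbb R^3$ in which, for every finite $\rho$, no $k$-clustering is $\rho$-fair for all weighted $L^2$ norms.*
2. *If $\tau\in\mathbb N$ and $t\ge\tau^8+\tau^4+1$, there is an instance in $\mathbb R^t$ in which no $k$-clustering is $\rho$-fair for $L^1$, $L^2$ and $L^\infty$ with $\rho<\tau/2$.*

**Proof.** Place one agent at each vertex of the closed polygon
$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (2,1,0),\ (2,1,1),\ (0,1,1),\ (0,0,1).$$
Its edges have length at most $2$ and lie on the seven lines
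$$(*,0,0),\ (1,*,0),\ (*,1,0),\ (2,1,*),\ (*,1,1),\ (0,*,1),\ (0,0,*).$$
No point lies on three of these lines. Indeed, the three would have different directions. Lines of the second and third directions meet only at $(0,0,1)$, which is on no line of the first direction.

Add a copy of the polygon translated by $(10,10,10)$. For $j=1,\dots,k-7$, add two agents at $(20+j,20+j,20+j)$. Thus $n=2k$ and $q=2$.

Say that a weighted $L^p$ norm *discounts* coordinate $c$ if both other weights are at least $\tau w_c$. Suppose that $\rho<\tau/2$ and that, for each $c$, the set $X$ is $\rho$-fair for some norm discounting $c$. In that norm, the endpoints of an edge in direction $c$ are within distance $w_c$ of its midpoint. Some center is therefore within $\rho w_c$ of an endpoint, and differs from it by less than $1/2$ in both other coordinates.

Hence, after we round all centers to nearest integer points, each of the fourteen lines contains one. Lines from different polygons are disjoint, so this takes at least eight centers. Each coincident pair needs another center at its own location, giving $|X|\ge k+1$.

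The first claim follows by taking $\tau>2\rho$. For the second, apply Lemma 6 with $(t_c)=(1,\tau^4,\tau^8)$ and $(\gamma_c)=(\tau^3,1,\tau^{-1})$. For $p=1,2,\infty$, the weights are
$$(\tau^3,\tau^4,\tau^7),\qquad(\tau^3,\tau^2,\tau^3),\qquad(\tau^3,1,\tau^{-1}).$$
They discount the first, second and third coordinate, respectively. ◀

## 4 Clustering in the Plane

The polygon above needs three directions. We now show that with two coordinates, $k$ centers can handle all monotone norms at once.

Rectangles are closed, axis-parallel and possibly degenerate, with width $w(Q)$ and height $h(Q)$. It is well known that crossing rectangles form a partial order (see, e.g., [14, 16]). Resizing rectangles to simplify their intersections appears in [1], and filtering followed by a path decomposition appears in [4]. We combine these ideas so that nothing is lost in the number of points.

▶ **Lemma 8.** *Let $\mathcal Q$ be a finite family of rectangles with no $k+1$ pairwise disjoint members. One can find in polynomial time a set $X$ of at most $k$ points such that for every $Q\in\mathcal Q$, there are $x\in X$, $z\in Q$ and $\alpha\in[1/2,2]$ with*
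$$|x_1-z_1|\le2\alpha\,w(Q),\qquad|x_2-z_2|\le2h(Q)/\alpha.$$

**Proof.** Say that $P$ *covers* $Q$ if they intersect and, for some $\alpha\in[1/2,2]$, we have $w(P)\le\alpha w(Q)$ and $h(P)\le h(Q)/\alpha$. Scan $\mathcal Q$ by increasing area, breaking ties by increasing perimeter. Keep a rectangle unless a previously kept one covers it.

We claim that any two intersecting kept rectangles *cross*: one is at most half as wide as the other, and the other is at most half as tall as the first. Suppose that $P$ was kept before $Q$.

- **Case 1: $Q$ has positive area.** The ratios $a=w(P)/w(Q)$ and $b=h(P)/h(Q)$ satisfy $ab\le1$. If both were at most $2$, then $P$ would cover $Q$ with $\alpha=\max\{a,1/2\}$. So one exceeds $2$, and the other is below $1/2$.
- **Case 2: both areas are zero.** If both widths or both heights were zero, then $P$ would cover $Q$ with $\alpha=1$. So one rectangle has zero width and the other has zero height, and they cross.

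Let $I(Q)\times J(Q)$ be $Q$ enlarged by a factor of three about its center. Define a partial order on the kept rectangles by
$$P\preceq Q\iff I(Q)\subseteq I(P)\text{ and }J(P)\subseteq J(Q).$$
Suppose $P$ and $Q$ share a point $z$ and $w(Q)\le w(P)/2$. Every point of $I(Q)$ is within $2w(Q)\le w(P)$ of $z_1$, so $I(Q)\subseteq I(P)$. The same holds for heights. Thus intersecting kept rectangles are comparable, and every antichain has at most $k$ members.

By Dilworth's theorem [10], the kept rectangles split into at most $k$ chains, which can be found by bipartite matching. For each chain $P_1\preceq\dots\preceq P_r$, put a point of $I(P_r)\times J(P_1)$ in $X$. It lies in the enlargement of every member of the chain.

Finally, each $Q\in\mathcal Q$ is covered by a kept rectangle $P$, possibly itself. Take $z\in P\cap Q$ and $x\in X\cap(I(P)\times J(P))$. Then $|x_1-z_1|\le2w(P)$ and $|x_2-z_2|\le2h(P)$, which gives the stated bounds. ◀

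▶ **Theorem 9.** *For every instance in $\mathbb R^2$, a $k$-clustering that is $13$-fair for all monotone norms can be computed in polynomial time. Moreover, for every $\ell\in\mathbb N$, some set of at most $k\ell^2$ centers is $(1+28/\ell)$-fair for all monotone norms.*

**Proof.** Let $\mathcal Q$ consist of the rectangles that contain at least $n/k$ agents and whose sides lie at agent coordinates. There are $O(n^4)$ of them, and no $k+1$ are pairwise disjoint. Let $X$ be given by Lemma 8.

Fix a monotone norm, a set $S$ of at least $q$ agents, and a point $y$. Let $j\in S$ be farthest from $y$, at distance $R$, and let $Q\in\mathcal Q$ be the bounding rectangle of $S$. Write $\lambda_1,\lambda_2$ for the norms of the two standard basis vectors.

By monotonicity, $\lambda_c|i_c-y_c|\le R$ for all $i\in S$. Hence $\lambda_1w(Q)\le2R$ and $\lambda_2h(Q)\le2R$, and all of $Q$ lies within $2R$ of $y$. The points from Lemma 8 satisfy
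$$\|x-z\|\le4R(\alpha+1/\alpha)\le10R.$$
Thus $\|j-x\|\le R+2R+10R=13R$, and $(S,y)$ is not blocking.

For the second claim, define $\mathcal Q$ with threshold $n/(k\ell^2)$ instead, and suppose $(S,y)$ is blocking. Cut $Q$ into an $\ell\times\ell$ grid. Some piece contains at least $n/(k\ell^2)$ members of $S$. Applying the calculation above to their bounding rectangle, we find a center $x$ within $10R/\ell+4R/\ell$ of one of them, say $i$. Since $i$ prefers $y$ to $x$, we get $\|x-y\|\le28R/\ell$. Then $\|j-x\|\le(1+28/\ell)R$, a contradiction. ◀

## 5 Opening More Centers

By Theorem 7, higher dimensions require extra centers. A *weak $\epsilon$-net for boxes* is a subset of $\mathbb R^t$ that meets every closed axis-parallel box containing at least $\epsilon n$ agents.

▶ **Proposition 10** ([2, 12]). *For fixed $t$, every finite set in $\mathbb R^t$ has a weak $\epsilon$-net for boxes of size $O(\frac1\epsilon\log\log\frac1\epsilon)$.*

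The bound also holds with coincident points, by perturbing them and passing to a limit. We show that such a net gives exact fairness. The proof uses the familiar partition into narrow cones, and boxes spanned by pairs of points in the spirit of Bárány and Lehel [5].

▶ **Theorem 11.** *For fixed $t$, every instance in $\mathbb R^t$ has a set of $O(k\log\log k)$ centers that is $1$-fair for all monotone norms.*

**Proof.** Let $r=2^{2^{t-1}}+1$, and let $X$ be a weak $\epsilon$-net for boxes with $\epsilon=1/(5^tr^3k)$. Suppose $(S,y)$ is blocking for some monotone norm.

Write each $i\in S$ as $y+d_iu_i$ with $d_i\ge0$ and $\|u_i\|=1$. By the standard volume bound, $5^t$ balls of radius $1/2$ cover the unit sphere. So there is $S'\subseteq S$ of size $m\ge|S|/5^t$ in which $\|u_i-u_j\|\le1$ for all $i,j$. For $i,j\in S'$ with $d_j\le d_i$, we have
$$\|i-j\|\le(d_i-d_j)+d_j\|u_i-u_j\|\le d_i.\tag{2}$$

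Next, we find $i,j\in S'$ whose bounding box contains at least $m/r^3$ agents. If $m<r$, take $i=j$. Otherwise, consider any $r$ agents. Sorting them by the first coordinate and applying the Erdős–Szekeres theorem to each other coordinate yields three that are weakly monotone in every coordinate. The middle one lies in the bounding box of the outer two.

By double counting, $S'$ contains at least $\binom m3/\binom r3$ such triples. Some pair is therefore the outer pair of at least $(m-2)/r^3$ triples. Counting the pair itself, its box contains at least $m/r^3$ agents.

Since $m/r^3\ge\epsilon n$, this box contains some $x\in X$. Assume $d_j\le d_i$. Monotonicity and (2) give $\|i-x\|\le\|i-j\|\le\|i-y\|$, a contradiction. ◀

In the plane, the linear piercing bound announced in [17] would improve this to $O(k)$ by the same proof. None of our theorems depends on that bound. For unweighted norms, sampling suffices.

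▶ **Theorem 12.** *For $t\ge3$, every instance in $\mathbb R^t$ has a set of $k\ln\ln t+O(k)$ centers that is $4$-fair for all $L^p$ norms, $1\le p\le\infty$.*

**Proof.** Let $\Lambda=\lceil5\ln t\rceil$, and take the greedy families for $1/p\in\{0,1/\Lambda,\dots,1\}$. They contain at most $k(\Lambda+1)$ sets. Sample $\lceil k\ln(\Lambda+1)\rceil$ agents uniformly and independently. Each set is missed with probability at most $1/(\Lambda+1)$, so some sample misses at most $k$ sets. Open this sample and one agent from each missed set.

By Lemma 2, the result is $\frac{3+\sqrt{17}}2$-fair for each selected $p$. Every other $L^p$ norm is within a factor $t^{1/(2\Lambda)}\le e^{0.1}$ of a selected one, and $e^{0.1}\cdot\frac{3+\sqrt{17}}2<4$. ◀

## 6 Universal Lower Bounds

We now show that the double logarithms in Section 5 cannot be avoided.

▶ **Theorem 13.** *Fix any $\rho\ge1$.*

1. *For every $t\ge3$ and all sufficiently large $k$, there is an instance in $\mathbb R^t$ in which every set that is $\rho$-fair for all weighted $L^2$ norms has size $\Omega(k\log\log k)$.*
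2. *For all sufficiently large $k$ and $t$, there is an instance in $\mathbb R^t$ in which every set that is $\rho$-fair for all $L^p$ norms has size $\Omega(k\log\log\min\{k,t\})$.*

We start with a planar gadget that is hard to serve using only its own points, which we call *sites*. We nest the gadget inside itself many times, and use the third coordinate to give the groups at all depths the same size. Each depth then forces some centers to lie away from its sites, where they are useless at all greater depths.

Fix an integer $C\ge1$, and set
$$\sigma=C+3,\quad s=2^\sigma,\quad\beta=2^{-16C},\quad m=\sigma+32s/\beta,\quad M=m+\sigma,\quad D=32C/\beta.$$
These satisfy $s\ge16C$ and $MD\le2^{34C+13}$.

A site is a pair $g=(a(g),b(g))$ of binary words of length $m$. An *$\ell$-cell* of a set of sites is an equivalence class under agreement on the first $\ell$ letters of $a$ and the first $m-\ell$ letters of $b$. The next lemma adapts the random construction of Chen et al. [6] and Pach and Tardos [14] so that it leaves many disjoint cells unserved.

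▶ **Lemma 14.** *There is a set $G$ of $2^M$ distinct sites with the following properties.*

1. *For $\sigma\le\ell\le m$, every $\ell$-cell has exactly $s$ sites.*
2. *For every $Z\subseteq G$ with $|Z|\le2C\cdot2^m$, there is $\ell\in\{\sigma,\dots,m\}$ such that at least $\beta2^m/8$ of the $\ell$-cells are disjoint from $Z$.*

**Proof.** Start with all pairs in $\{0,1\}^\sigma\times\{0,1\}^m$. There are $2^m$ cells at level $\sigma$, each of size $s$. We extend the first word one letter at a time.

For $\ell=\sigma,\dots,m-1$, merge the $\ell$-cells in pairs by forgetting letter $m-\ell$ of $b$. This gives $2^{m-1}$ classes of size $2s$. Independently in each class, append $0$ to the first words of a uniformly random half, and append $1$ to the rest. The halves are the $(\ell+1)$-cells, so the first property holds.

Fix $Z$ with $|Z|\le2C\cdot2^m$. At each step, at least $2^{m-2}$ classes contain at most $8C\le s/2$ members of $Z$. In each such class, all these members receive the letter $1$ with probability at least $4^{-8C}=\beta$, and then the other half avoids $Z$. Given the earlier steps, these events are independent.

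The total number of cells avoiding $Z$ created in these steps therefore stochastically dominates a binomial variable of mean
$$\mu=(m-\sigma)2^{m-2}\beta=8|G|.$$
By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}=e^{-|G|}$. There are at most $2^{|G|}$ choices of $Z$, so in some outcome it exceeds $\mu/2$ for all of them. Averaging over the $m-\sigma$ steps gives the second property. ◀

**The agents.** There is one agent for each tuple $(g_1,\dots,g_D,z)$ with $g_r\in G$ and $z\in\{0,1\}^{M(D-1)}$. Her three *words* are
$$a(g_1)\cdots a(g_D),\qquad b(g_1)\cdots b(g_D),\qquad z.$$
For $1\le r\le D$ and $\sigma\le\ell\le m$, a *community of type $(r,\ell)$* is an equivalence class of agents whose three words agree on prefixes of respective lengths
$$j_1=m(r-1)+\ell,\qquad j_2=mr-\ell,\qquad j_3=M(D-r).$$
A community thus fixes $g_1,\dots,g_{r-1}$, the $\ell$-cell of $g_r$, and a prefix of $z$. Every community has size
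$$q=s\cdot2^{M(D-r)}\cdot2^{M(r-1)}=s\,2^{M(D-1)}.$$
The number of agents is $k_0q$, where $k_0=2^m\cdot2^{M(D-1)}\le2^{MD}$.

**The locations.** Let $B=\lceil18(\rho+1)\rceil$. For $c=1,2,3$, let $0=e_c(0)<e_c(1)<\cdots$ be integers, to be chosen later. For a binary word $u$, let
$$\varphi_c(u)=\sum_{j=1}^{|u|}u_jB^{-e_c(j)},$$
and let $K_c(u)$ be the closed interval of radius $B^{-e_c(|u|)}/3$ around $\varphi_c(u)$.

Different words of the same length have disjoint intervals, because their midpoints differ by a nonzero multiple of $B^{-e_c(|u|)}$. Since $B\ge4$, extending a word gives a subinterval.

An agent's $c$-th coordinate is $\varphi_c$ of her $c$-th word. The *box* of a community with prefixes $u,u',u''$ is $K_1(u)\times K_2(u')\times K_3(u'')$.

▶ **Lemma 15.** *Every set $X$ that meets the boxes of all communities has more than $Ck_0$ points.*

**Proof.** Suppose $|X|\le Ck_0$. Define the rectangles
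$$U(g_1,\dots,g_r)=K_1(a(g_1)\cdots a(g_r))\times K_2(b(g_1)\cdots b(g_r)).$$
For fixed $r$, they are pairwise disjoint. Let $X_r$ consist of the points of $X$ whose first two coordinates lie in one of them. Then $X_0\supseteq X_1\supseteq\dots\supseteq X_D$. We show that $|X_{r-1}\setminus X_r|\ge\beta k_0/16$ for $1\le r\le D$. Summing over $r$ then gives $|X|\ge2Ck_0$, a contradiction.

Fix $r$. A *frame* is a box $U(g_1,\dots,g_{r-1})\times K_3(u'')$ with $|u''|=M(D-r)$. There are $2^{M(D-1)}=k_0/2^m$ frames, and they are pairwise disjoint. So at least half of them contain at most $2C\cdot2^m$ points of $X$.

Consider such a frame. Let $Z$ be the set of sites $g$ for which some point of $X$ in the frame has its first two coordinates in $U(g_1,\dots,g_{r-1},g)$. Then $|Z|\le2C\cdot2^m$. By Lemma 14, at least $\beta2^m/8$ cells of one level $\ell$ avoid $Z$. They determine communities of type $(r,\ell)$ whose boxes are disjoint and lie in the frame.

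Each of these boxes contains a point of $X_{r-1}$. If that point were in $X_r$, then, because the intervals are nested or disjoint, it would lie over $U(g_1,\dots,g_{r-1},g)$ for a site $g$ of the corresponding cell. This would put $g$ in $Z$, which is impossible. Hence
$$|X_{r-1}\setminus X_r|\ge\frac{k_0}{2\cdot2^m}\cdot\frac{\beta2^m}8=\frac{\beta k_0}{16}.\qquad◀$$

Next, we show that a fair set must meet these boxes.

▶ **Lemma 16.** *Fix a type with prefix lengths $j_1,j_2,j_3$, and suppose that*
$$e_c(j_c)\le W_c\le e_c(j_c+1)-1\qquad\text{for }c=1,2,3.\tag{3}$$
*If $X$ is $\rho$-fair, with quota $q$, for a weighted $L^p$ norm with weights proportional to $(B^{W_1},B^{W_2},B^{W_3})$, then $X$ meets the box of every community of this type.*

**Proof.** Scale the norm so that its weights equal $B^{W_c}$, and let $y$ be the center of the box. Each member $i$ of the community satisfies $|i_c-y_c|\le2B^{-e_c(j_c+1)}$, so $\|i-y\|\le6/B$. By fairness, some member has a center $x$ within distance $6\rho/B$. Hence $\|x-y\|\le6(\rho+1)/B\le1/3$, and
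$$|x_c-y_c|\le B^{-W_c}/3\le B^{-e_c(j_c)}/3$$
for each $c$. ◀

**Proof of Theorem 13.** Given $k\ge k_0$, take $\lfloor k/k_0\rfloor$ translates of the construction, far enough apart that boxes of different translates are disjoint. Add arbitrary agents until $n=kq$. Suppose that, for every type, $X$ is $\rho$-fair for some norm as in Lemma 16. Lemmas 15 and 16 then give
$$|X|>Ck_0\lfloor k/k_0\rfloor\ge Ck/2.\tag{4}$$

For the first claim, take $e_c(j)=j$, $W_c=j_c$ and $p=2$. The choice $C=\lfloor\frac1{47}\log_2\log_2k\rfloor$ ensures $k_0\le k$, so (4) proves the claim in $\mathbb R^3$. For $t>3$, pad the agents with zeros. Projecting the centers onto the first three coordinates increases no agent's cost in any weighted norm.

For the second claim, all the weights must arise by varying $p$ in Lemma 6. We arrange this by leaving gaps between the digit positions. Let $E=M+3m$ and $A=E+2m$. For $i\ge0$, define
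$$\begin{aligned}e_1(j)&=j,\\e_2(mi+j)&=Ai+j&&(1\le j\le m),\\e_3(Mi+j)&=Ei+3m+j&&(1\le j\le M).\end{aligned}$$
For type $(r,\ell)$, choose
$$W_1=m(r-1)+\ell,\qquad W_2=A(r-1)+m-\ell,\qquad W_3=E(D-r)+3\ell.$$
These satisfy (3):

- We have $W_1=e_1(j_1)$.
- We have $W_2=e_2(j_2)$ if $\ell<m$, and $W_2=e_2(j_2+1)-1$ if $\ell=m$.
- We have $e_3(j_3)=E(D-r)$ and $e_3(j_3+1)-1=E(D-r)+3m$.

The purpose of this choice is that
$$W_2+W_3-2W_1=E(D-1)+m=:\kappa$$
does not depend on the type. Writing $\delta=W_2-W_1$, the required weights are therefore proportional to $(B^\delta,B^{2\delta},B^\kappa)$. Also, with $H=AD$,
$$\delta+m=(A-m)(r-1)+2(m-\ell)\in[0,H].$$

Apply Lemma 6 with
$$(t_c)=(B^H,B^{2H},1),\qquad(\gamma_c)=(B^{-m},B^{-2m},B^\kappa).$$
At $1/p=(\delta+m)/H$, the resulting weights are exactly $(B^\delta,B^{2\delta},B^\kappa)$. So (4) holds for every set that is $\rho$-fair for all $L^p$ norms on the embedded instance.

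The embedding fits whenever $t\ge B^{3H}$, and $3H\le18MD\le2^{52C}$. We may thus take
$$C=\left\lfloor\tfrac1{52}\log_2\min\{\log_2k,\ \log_Bt\}\right\rfloor.$$
Since $B$ depends only on $\rho$, the claim follows. ◀

## 7 Discussion

Proportional fairness can be made independent of a choice between two metrics, or of the units of two features, at a constant loss in the ratio and with no extra centers. With three metrics or three features, this is no longer so. Several questions remain.

The most immediate is the best ratio that $k$ centers can guarantee for *all* $L^p$ norms. Theorem 7 gives $\Omega(t^{1/8})$, while Corollary 4, applied to $L^{4/3}$ and $L^4$, gives $O(t^{1/4})$. We have also not tried to optimize the planar constant $13$, and the constant in our proof of Theorem 11 is doubly exponential in $t$. Could a polynomial dependence on $t$ suffice?

Finally, monotone norms treat the coordinate axes as meaningful. This suits recorded features such as age and income, but suits learned representations less well. It would be interesting to determine how many centers are needed for fairness under every invertible linear change of coordinates.
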